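\documentclass[11pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Hs}{\mathcal H}
\newcommand{\bl}{{\boldsymbol\ell}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bz}{{\boldsymbol 0}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\dd}{\,\mathrm d}

\title{The exact order of the root mean square error\\ of higher order scrambled nets}
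\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note sharpens the main theorem of J.~Dick, \emph{Annals of Statistics}
\textbf{39} (2011), 1372--1398, in its corrected form arXiv:1007.0842.
In the Sobolev space of mixed smoothness $\alpha>0$, the worst-case root mean
square error of an order-$d$ scrambled $(t,m,ds)$-net has exact order
$N^{-\alpha-1/2}$ if $d>\alpha$, and exact order
$N^{-d-1/2}(\log N)^{(ds-1)/2}$ if $d\le\alpha$. Thus raising the interlacing
factor above $\alpha$ removes every logarithm and makes the estimator optimal
in order among all randomized algorithms. In weighted spaces we obtain the
order $N^{-\alpha-1/2}$ with a constant independent of the dimension, where
earlier dimension-independent bounds lose a factor $N^\varepsilon$. When a
function value is charged by its number of active variables, this order is
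attainable uniformly in the dimension if and only if the product weights
satisfy $\sum_j\gamma_j^{1/(2\alpha+1)}<\infty$.
\end{abstract}

\section{Scope of the improvement}

Let $\widehat I_N$ be the estimator of \cite{Dick2011}, obtained by scrambling
a digital $(t,m,ds)$-net with $N=b^m$ points and interlacing its digits. For
integer $\alpha$, Theorem~6.2 of \cite{Erratum} states that
\begin{equation}\label{eq:old}
 \Var[\widehat I_N(f)]\le C_{b,s,\alpha,d}\,\norm f_{\Hs_{s,\alpha}}^2\,
 b^{-(2\min(\alpha,d)+1)(m-t)}(m-t+2)^{ds-1}.
\end{equation}
We allow real $\alpha$ and nets that need not be digital, and prove the
following.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item For $d>\alpha$ the last factor in \eqref{eq:old} can be deleted, and the
constant is $C_{b,\alpha,d}^s$. The normalized variances are even summable over
$m$ (Theorem~\ref{thm:main}).
\item For $d\le\alpha$ no choice of the underlying point set lowers the
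exponent $ds-1$. For nets, the logarithm is present for every integrand with
$\partial^{(d,\ldots,d)}f\ne0$, and we find the asymptotic constant when $t=0$
(Theorem~\ref{thm:saturation}).
\item For sufficiently small product weights, the same estimator has root mean
square error $O(N^{-\alpha-1/2})$ uniformly in $s$
(Corollary~\ref{cor:niederreiter}).
\item For $\alpha>1/2$, a linear combination of such estimators achieves this
as soon as $\sum_j\gamma_j^{1/(2\alpha+1)}<\infty$. When active variables are
charged, this condition is necessary for every randomized algorithm
(Theorem~\ref{thm:weights}).
\end{enumerate}

The case $d=\alpha=1$ of \eqref{eq:old} goes back to Owen \cite{Owen97b}, and
the lower bound $N^{-\alpha-1/2}$ to Bakhvalov \cite{Bakhvalov}. In fixed
dimension, Ullrich \cite{Ullrich} showed that this order is attained by the
randomized Frolov rule of Krieg and Novak \cite{KN}. That rule has a random
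number of nodes, needs a change of variables for integrands without boundary
conditions, and has an error bound growing at least exponentially with $s$.
The estimator in (i) and (iii) is a plain average over a fixed number of
points, and it is extensible.

Dimension-independent bounds of order $N^{-\alpha-1/2+\varepsilon}$ were given
by Goda and Dick \cite{GD} for interlaced scrambled polynomial lattice rules,
under the weight condition in (iv). Bounds of the same order are due to Dick
and Gnewuch \cite{DG} for changing dimension algorithms, to Kritzer, Kuo,
Nuyens and Ullrich \cite{KKNU} for random lattice rules in periodic spaces, and
to Pan \cite{Pan} for medians of randomized nets. We know of no published
bound that has both the exact order and a constant independent of $s$.

The main step is Proposition~\ref{prop:embedding}. In the language of
Heinrich, Hickernell and Yue \cite{HHY}, who proved that scrambled nets are
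optimal in Haar wavelet spaces, it says that for $d>\alpha$ interlacing maps
the Sobolev space boundedly into the $ds$-dimensional Haar wavelet space of the
same smoothness.

In what follows $b$ is a prime, $s,d\in\N$, and $\alpha>0$. We write $I(f)$ for
the integral over the unit cube, $\abs\bl$ for the sum of the entries of
$\bl$, and $y_+=\max(y,0)$.

\section{Digit interlacing and the variance decomposition}

\subsection{The estimator}

An elementary box of shape $\bk\in\Nzero^r$ is a product of intervals
$[i_jb^{-k_j},(i_j+1)b^{-k_j})\subseteq[0,1)$ with integers $i_j$. A
$(t,m,r)$-net consists of $b^m$ points, exactly $b^t$ of which lie in each
elementary box of volume $b^{t-m}$. It is convenient to allow $t>m$, in which
case no condition is imposed.

The interlacing map $\D_d$ takes the $a$th base-$b$ digit of input coordinate
$(i-1)d+h$, $1\le h\le d$, to position $h+d(a-1)$ of output coordinate $i$.
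For $P=\{z_0,\ldots,z_{N-1}\}\subset[0,1)^{ds}$ and Owen's nested uniform
scrambling $\Pi$, set
\[
 \widehat I_N(f):=\frac1N\sum_{n=0}^{N-1}f\bigl(\D_d(\Pi(z_n))\bigr).
\]

\subsection{Walsh blocks and gain coefficients}

We describe the Walsh blocks of \cite{Erratum} through the digits
$x_1,x_2,\ldots$ of $x\in[0,1)$, which are independent and uniform under
Lebesgue measure. Let $A_a$ be the operator that averages over the digit $x_a$.
For $\bl\in\Nzero^d$, let $E_\bl$ be the conditional expectation given the
digits in positions $h+d(i-1)$, where $1\le h\le d$ and $1\le i\le\ell_h$. Put
\begin{equation}\label{eq:Delta}
 a_h:=h+d(\ell_h-1),\qquad
 \Delta_\bl:=E_\bl\prod_{h:\,\ell_h>0}(1-A_{a_h}).
\end{equation}
The factors are commuting orthogonal projections in $L_2[0,1]$. For
$\bl=(\bl_1,\ldots,\bl_s)\in\Nzero^{ds}$ with $\bl_i\in\Nzero^d$, define
\[
 \Delta_\bl:=\Delta_{\bl_1}\otimes\cdots\otimes\Delta_{\bl_s},\qquad
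 \sigma_\bl(f):=\norm{\Delta_\bl f}_2,\qquad
 u(\bl):=\{i:\bl_i\ne\bz\}.
\]
The range of $\Delta_\bl$ is spanned by the Walsh functions whose $j$th
frequency component before interlacing has exactly $\ell_j$ digits. Thus
$\sigma_\bl(f)$ is the quantity $\sigma_{d,\bl,s}(f)$ of \cite{Erratum}.

We use Owen's variance formula \cite{Owen97a} in the form
\cite[Lemma~3.1]{Erratum}. For every point set $P$ and every $f\in L_2$, the
estimator is unbiased and
\begin{equation}\label{eq:var}
 \Var[\widehat I_N(f)]=\sum_{\bl\ne\bz}\sigma_\bl^2(f)\,\Gamma_\bl,\qquad
 \Gamma_\bl:=\frac1{N^2}\sum_{n,n'=0}^{N-1}\prod_{j=1}^{ds}
 \chi_{\ell_j}(z_{n,j},z_{n',j})\in[0,1].
\end{equation}
Here $\chi_0=1$ and, for $\ell\ge1$,
\begin{equation}\label{eq:chi}
 (b-1)\chi_\ell(x,x')=b\,\one_{\{\floor{b^\ell x}=\floor{b^\ell x'}\}}
 -\one_{\{\floor{b^{\ell-1}x}=\floor{b^{\ell-1}x'}\}}.
\end{equation}
The next lemma is a crude form of a bound in \cite{Owen98}.

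\begin{lemma}[Gain coefficients of a net]\label{lem:gain}
Let $\bl$ have $k\ge1$ nonzero entries. If the projection of $P$ onto a set of
$r$ coordinates containing these $k$ is a $(t,m,r)$-net, then
\[
 \Gamma_\bl\le b^{k+t-m}\,\one_{\{\abs\bl>m-t\}}.
\]
\end{lemma}

\begin{proof}
For $t>m$ use $\Gamma_\bl\le1$. Otherwise fix $z$ and consider the function
$z'\mapsto\prod_j\chi_{\ell_j}(z_j,z'_j)$. It has integral zero and is constant
on the elementary boxes of shape $\bl$. If $\abs\bl\le m-t$, these boxes contain
equally many points, so its sum over $P$ vanishes. In any case it is bounded by
$1$ in modulus and supported in one elementary box of volume $b^{k-\abs\bl}$.
If $\abs\bl>m-t$, that box contains at most
$\max(b^t,b^{m+k-\abs\bl})\le b^{t+k}$ points.
\end{proof}

\section{The mixed Sobolev norm}

Let $H^\alpha(\R)$ have the squared norm
$\int(1+\omega^2)^\alpha\abs{\widehat F(\omega)}^2\dd\omega$, with the unitary
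Fourier transform. Let $\Hs_{1,\alpha}$ consist of the restrictions of its
elements to $[0,1]$, with
\[
 \norm\varphi_\alpha^2:=\abs{I(\varphi)}^2+\abs\varphi_\alpha^2.
\]
For integer $\alpha$ we take
$\abs\varphi_\alpha^2:=\sum_{\nu=1}^\alpha\norm{\varphi^{(\nu)}}_2^2$. For other
$\alpha$, $\abs\varphi_\alpha$ is the least $H^\alpha(\R)$-norm of an extension
of $\varphi-I(\varphi)$. In both cases a function $\varphi$ with $I(\varphi)=0$
satisfies $\norm\varphi_2\le\abs\varphi_\alpha$ and has an extension $F$ with
\begin{equation}\label{eq:extension}
 \norm F_{H^\alpha(\R)}\le C_\alpha\abs\varphi_\alpha.
\end{equation}
For integer $\alpha$ this follows from the Poincar\'e inequality and the
Sobolev extension theorem.

The space $\Hs_{s,\alpha}$ is the $s$-fold Hilbert tensor product of
$\Hs_{1,\alpha}$, and its norm is again written $\norm\cdot_\alpha$. For integer
$\alpha$ this is exactly the norm in \eqref{eq:old}. We have
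$\norm f_2\le\norm f_\alpha$.

Let $f=\sum_{u\subseteq\{1,\ldots,s\}}f_u$ be the ANOVA decomposition: $f_u$
depends only on the variables in $u$ and has mean zero in each of them. This
decomposition is orthogonal in $\Hs_{s,\alpha}$. For weights $0<\gamma_j\le1$
define
\[
 \gamma_u:=\prod_{j\in u}\gamma_j,\qquad
 \norm f_{\alpha,\gamma}^2:=\sum_u\gamma_u^{-1}\norm{f_u}_\alpha^2 .
\]
The choice $\gamma_j=1$ gives back $\norm f_\alpha$.

\section{Square summability of the Walsh blocks}

The proof of \eqref{eq:old} bounds each block by the full norm of $f$ and then
counts blocks. We show instead that, for $d>\alpha$, each frequency band of $f$
contributes appreciably to only a bounded number of blocks. The starting point
is a one-dimensional version of the finite-difference estimate in
\cite[Lemma~5.2]{Erratum}, in which the number of derivatives is left free.

\begin{lemma}[Digit differences]\label{lem:difference}
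Let $F$ be smooth on $[0,1]$, let $\bl\in\Nzero^d$, and let
$R\subseteq\{h:\ell_h>0\}$. Then
\begin{equation}\label{eq:block}
 \norm{\Delta_\bl F}_2\le b^{d/2}\,\norm{F^{(\abs R)}}_2
 \prod_{h\in R}b^{-d(\ell_h-1)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $S=\{a_h:h\in R\}$ and $r=\abs S=\abs R$. Replacing the digit $x_a$ by
$\eta_a$ translates $x$ by $(\eta_a-x_a)b^{-a}$. Hence
$\prod_{a\in S}(1-A_a)F(x)$ is the average, over
$\eta\in\{0,\ldots,b-1\}^S$, of an $r$th order difference with these increments.
In integral form,
\begin{multline}\label{eq:difference}
 \prod_{a\in S}(1-A_a)F(x)
 =b^{-r}\sum_\eta\Bigl(\prod_{a\in S}(x_a-\eta_a)b^{-a}\Bigr)\\
 \times\int_{[0,1]^S}F^{(r)}\Bigl(x+\sum_{a\in S}y_a(\eta_a-x_a)b^{-a}\Bigr)\dd y .
\end{multline}
The arguments of $F^{(r)}$ lie in $[0,1]$ by convexity.

Split $[0,1)$ into the $b^r$ sets on which $(x_a)_{a\in S}$ is constant. On each
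set, for fixed $\eta$ and $y$, the argument is a fixed translate of $x$. By
Minkowski's inequality the $L_2$-norm of \eqref{eq:difference} over that set is
at most $\norm{F^{(r)}}_2\prod_{a\in S}b^{1-a}$. Adding the squares costs a
factor $b^{r/2}\le b^{d/2}$ in the norm. Finally, $a_h-1\ge d(\ell_h-1)$, and the
remaining factors in \eqref{eq:Delta} are contractions.
\end{proof}

\begin{proposition}[Summed block estimate]\label{prop:embedding}
Let $0<\alpha<d$. There is $K=K_{b,\alpha,d}$ such that, for all $s$, all
$f\in\Hs_{s,\alpha}$ and all nonempty $u\subseteq\{1,\ldots,s\}$,
\begin{equation}\label{eq:embedding}
 \sum_{\bl:\,u(\bl)=u}b^{2\alpha\abs\bl}\sigma_\bl^2(f)
 \le K^{\abs u}\norm{f_u}_\alpha^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{One variable.}
Let $\varphi\in\Hs_{1,\alpha}$ have mean zero and take $F$ as in
\eqref{eq:extension}. Write $F=\sum_{n\ge0}F_n$ in $L_2(\R)$, where
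$\widehat F_0$ is the part of $\widehat F$ on $\abs\omega\le1$ and $\widehat F_n$,
$n\ge1$, is the part on $b^{d(n-1)}<\abs\omega\le b^{dn}$. Each $F_n$ is smooth.
With $c_n:=b^{\alpha dn}\norm{F_n}_{L_2(\R)}$, Plancherel's theorem gives
\[
 \norm{F_n^{(r)}}_{L_2(\R)}\le b^{dnr}\norm{F_n}_{L_2(\R)},\qquad
 \sum_{n\ge0}c_n^2\le b^{2\alpha d}C_\alpha^2\abs\varphi_\alpha^2 .
\]
Apply Lemma~\ref{lem:difference} to $F_n$ with $R=\{h:\ell_h-1>n\}$, so that a
derivative is used only where it gains. This yields
\[
 \norm{\Delta_\bl F_n}_2\le b^{d/2}\norm{F_n}_{L_2(\R)}
 \prod_{h=1}^db^{-d(\ell_h-1-n)_+}.
\]
Define
\[
 \theta(k):=b^{\alpha k-dk_+}\quad(k\in\mathbb Z),\qquad
 w(\bl,n):=\prod_{h=1}^d\theta(\ell_h-1-n).
\]
Since $\abs\bl=d+dn+\sum_h(\ell_h-1-n)$, the triangle inequality gives
\[
 b^{\alpha\abs\bl}\norm{\Delta_\bl\varphi}_2
 \le b^{d/2+\alpha d}\sum_{n\ge0}w(\bl,n)\,c_n .
\]
The assumption $0<\alpha<d$ implies $\theta\le1$ and
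$\Theta:=\sum_{k\in\mathbb Z}\theta(k)<\infty$. Therefore
$\sum_nw(\bl,n)\le\Theta$ for each $\bl$, and $\sum_\bl w(\bl,n)\le\Theta^d$ for
each $n$. By Cauchy--Schwarz,
\begin{align*}
 \sum_{\bl\in\Nzero^d}b^{2\alpha\abs\bl}\norm{\Delta_\bl\varphi}_2^2
 &\le b^{d+2\alpha d}\,\Theta\sum_\bl\sum_nw(\bl,n)\,c_n^2\\
 &\le b^{d+4\alpha d}\,\Theta^{d+1}C_\alpha^2\,\abs\varphi_\alpha^2
 =:K\abs\varphi_\alpha^2 .
\end{align*}

\emph{Several variables.}
We have shown that
$T\varphi:=(b^{\alpha\abs\bl}\Delta_\bl\varphi)_{\bl\ne\bz}$ defines an operator
of norm at most $K^{1/2}$ from the mean-zero subspace of $\Hs_{1,\alpha}$ into
the Hilbert space $\ell_2(\Nzero^d\setminus\{\bz\};L_2)$. Its $\abs u$-fold tensor
power has norm at most $K^{\abs u/2}$. If $u(\bl)=u$, then
$\Delta_\bl f=\Delta_\bl f_u$. Hence the left-hand side of
\eqref{eq:embedding} equals $\norm{T^{\otimes\abs u}f_u}^2$, which proves the
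claim.
\end{proof}

\section{Sharpened main theorem}

\subsection{The case \texorpdfstring{$d>\alpha$}{d > alpha}}

For $u\subseteq\{1,\ldots,s\}$, let $P^u$ denote the projection of $P$ onto the
$d\abs u$ coordinates that are interlaced into the variables in $u$.

\begin{theorem}[Variance without a logarithmic factor]\label{thm:main}
Let $0<\alpha<d$. There is $C=C_{b,\alpha,d}\ge1$ such that, for every $s$,
every $(t,m,ds)$-net and every $f\in\Hs_{s,\alpha}$,
\begin{equation}\label{eq:main}
 \Var[\widehat I_N(f)]\le C^s\,\norm f_\alpha^2\,b^{-(2\alpha+1)(m-t)}.
\end{equation}
More generally, let $\mathcal M\subseteq\Nzero$ and $t_u\in\Nzero$. Suppose that,
for each $m\in\mathcal M$, the estimator $\widehat I_{b^m}$ uses a point set $P_m$
such that $P_m^u$ is a $(t_u,m,d\abs u)$-net for all $u\ne\emptyset$. Then
\begin{equation}\label{eq:summed}
 \sum_{m\in\mathcal M}b^{(2\alpha+1)m}\Var[\widehat I_{b^m}(f)]
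 \le\sum_{u\ne\emptyset}C^{\abs u}b^{(2\alpha+1)t_u}\norm{f_u}_\alpha^2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:var} and Lemma~\ref{lem:gain}, the left-hand side of
\eqref{eq:summed} is at most
\[
 \sum_{u\ne\emptyset}b^{d\abs u+t_u}\sum_{\bl:\,u(\bl)=u}\sigma_\bl^2(f)
 \sum_{0\le m<\abs\bl+t_u}b^{2\alpha m}.
\]
The innermost sum is at most $b^{2\alpha(\abs\bl+t_u)}/(b^{2\alpha}-1)$, so
Proposition~\ref{prop:embedding} gives \eqref{eq:summed}. For \eqref{eq:main},
take $\mathcal M=\{m\}$ and $t_u=t$.
\end{proof}

\begin{corollary}[Almost sure rate]
Let $0<\alpha<d$, and use the first $N=b^m$ points of a $(t,ds)$-sequence. For
each $f\in\Hs_{s,\alpha}$,
\[
 \widehat I_N(f)-I(f)=o(N^{-\alpha-1/2})\qquad(m\to\infty),
\]
both in root mean square and almost surely.
\end{corollary}

\begin{proof}
By \eqref{eq:summed}, the series
$\sum_mb^{(2\alpha+1)m}\abs{\widehat I_{b^m}(f)-I(f)}^2$ has finite expectation.
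\end{proof}

\subsection{The case \texorpdfstring{$d\le\alpha$}{d <= alpha}}

Put $q:=b^{-2d-1}$, and define
\[
 \beta_\bl:=\prod_{j:\,\ell_j>0}(b-1)b^{\ell_j-1},\qquad
 W(P):=\sum_{\bl\ne\bz}\beta_\bl q^{\abs\bl}\Gamma_\bl,\qquad
 \rho_\bl(f):=\frac{\sigma_\bl^2(f)}{\beta_\bl q^{\abs\bl}} .
\]
Then $2^{-ds}b^{-2d\abs\bl}\le\beta_\bl q^{\abs\bl}\le b^{-2d\abs\bl}$, and
\eqref{eq:var} becomes
\begin{equation}\label{eq:var-rho}
 \Var[\widehat I_N(f)]=\sum_{\bl\ne\bz}\rho_\bl(f)\,\beta_\bl q^{\abs\bl}\Gamma_\bl .
\end{equation}
We bound $W(P)$ from below by counting boxes of volume about $1/(2N)$, as in
Roth's method \cite{Roth}.

\begin{lemma}[A bound for all point sets]\label{lem:W}
For every $N$-point set $P\subset[0,1)^{ds}$,
\begin{equation}\label{eq:W}
 W(P)\ge(1-q)^{ds}\sum_{L\ge0}\binom{L+ds-1}{ds-1}\Bigl(\frac{b^L}N-1\Bigr)_+q^L,
\end{equation}
with equality for $(0,m,ds)$-nets. In particular, for $N\ge2$,
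\[
 W(P)\ge c_{b,d,s}\,N^{-2d-1}(\log N)^{ds-1},\qquad c_{b,d,s}>0.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, the sum
$1+\sum_{\ell=1}^k(b-1)b^{\ell-1}\chi_\ell(x,x')$ telescopes to
$b^k\one_{\{\floor{b^kx}=\floor{b^kx'}\}}$. Let $J$ run over the elementary boxes
of shape $\bk$, and let $N_J$ be the number of points in $J$. Then
\[
 \sum_{\bz\ne\bl\le\bk}\beta_\bl\Gamma_\bl
 =\frac{b^{\abs\bk}}{N^2}\sum_JN_J^2-1\ge\Bigl(\frac{b^{\abs\bk}}N-1\Bigr)_+,
\]
because $\sum_JN_J^2\ge\max(N,N^2b^{-\abs\bk})$. For a $(0,m,ds)$-net the $N_J$
are either all equal or all at most $1$, so equality holds. Multiply by
$q^{\abs\bk}$, sum over $\bk$, and use
$\sum_{\bk\ge\bl}q^{\abs\bk}=q^{\abs\bl}(1-q)^{-ds}$ to obtain \eqref{eq:W}. For
the last assertion keep only the term with $2N\le b^L<2bN$.
\end{proof}

\begin{lemma}[Limit of the normalized blocks]\label{lem:limit}
Let $f\in\Hs_{s,d}$, write $\partial f:=\partial^{(d,\ldots,d)}f$, and put
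$\kappa:=b^{d^2}((b+1)/12)^d$. Then $\rho_\bl(f)\le C_{b,d,s}\norm f_{\Hs_{s,d}}^2$
for all $\bl$, and
\[
 \rho_\bl(f)\longrightarrow\kappa^s\norm{\partial f}_2^2
 \qquad\text{as }\min_j\ell_j\to\infty .
\]
\end{lemma}

\begin{proof}
Take $R=\{h:\ell_h>0\}$ in \eqref{eq:block}. By density, the operators
$b^{d\abs\bl}\Delta_\bl:\Hs_{1,d}\to L_2$ are bounded uniformly in $\bl$, and
tensor products give the first claim. Thus the $\rho_\bl^{1/2}$ are uniformly
bounded seminorms on $\Hs_{s,d}$, and it suffices to prove the limit for
polynomials.

For a univariate polynomial $\varphi$, formula \eqref{eq:difference} with
$S=\{a_1,\ldots,a_d\}$ gives, uniformly in $x$,
\[
 \prod_{h=1}^db^{a_h}(1-A_{a_h})\varphi=\psi_\bl\,\varphi^{(d)}+o(1),\qquad
 \psi_\bl(x):=\prod_{h=1}^d\Bigl(x_{a_h}-\frac{b-1}2\Bigr).
\]
The operator $E_\bl$ commutes with multiplication by $\psi_\bl$, and it changes
$\varphi^{(d)}$ by $o(1)$ because it retains the first $d\min_h\ell_h$ digits.
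Also $\sum_ha_h=d\abs\bl-d(d-1)/2$. Taking products and linear combinations, we
find for a polynomial $f$ in $s$ variables that
\[
 b^{d\abs\bl-sd(d-1)/2}\Delta_\bl f=\Psi_\bl\,\partial f+o(1),\qquad
 \Psi_\bl:=\psi_{\bl_1}\otimes\cdots\otimes\psi_{\bl_s}.
\]
The function $\partial f$ is a uniform limit of functions of finitely many
digits, each of which is eventually independent of $\Psi_\bl$. A digit has
variance $(b^2-1)/12$. Hence
\[
 b^{2d\abs\bl}\sigma_\bl^2(f)\longrightarrow
 b^{sd(d-1)}\Bigl(\frac{b^2-1}{12}\Bigr)^{ds}\norm{\partial f}_2^2 .
\]
It remains to note that
$\beta_\bl q^{\abs\bl}=(1-1/b)^{ds}b^{-2d\abs\bl}$ when all $\ell_j>0$.
\end{proof}

\begin{theorem}[The logarithm is necessary]\label{thm:saturation}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Let $f_*(x)=\exp(x_1+\cdots+x_s)$. For every set of $N\ge2$ points in
$[0,1)^{ds}$,
\[
 \Var[\widehat I_N(f_*)]\ge4^{-ds}c_{b,d,s}\,N^{-2d-1}(\log N)^{ds-1}.
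\]
\item Let $P_m$ be $(t,m,ds)$-nets with $t$ fixed and $m\to\infty$. Then
$W(P_m)\asymp N^{-2d-1}m^{ds-1}$ and, for every $f\in\Hs_{s,d}$,
\[
 \frac{\Var[\widehat I_N(f)]}{W(P_m)}\longrightarrow\kappa^s\norm{\partial f}_2^2 .
\]
If $t=0$, then
\[
 \frac{N^{2d+1}}{m^{ds-1}}\Var[\widehat I_N(f)]\longrightarrow
 \frac{\kappa^s(1-q)^{ds}}{(ds-1)!}
 \Bigl(\frac1{b^{2d}-1}-\frac1{b^{2d+1}-1}\Bigr)\norm{\partial f}_2^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In one variable, $e^x$ is the product of the independent factors
$Y_a=\exp(x_ab^{-a})\ge1$, where $x_a$ is the $a$th digit. The operator
$\Delta_\bl$ centers the factors $Y_{a_h}$ with $\ell_h>0$. Every other factor
is kept or replaced by its mean, and so remains at least $1$. The exponential
function does not shrink distances on $[0,\infty)$, so
\[
 \Var(Y_{a_h})\ge b^{-2a_h}\,\frac{b^2-1}{12}\ge\frac14\,b^{-2d\ell_h}.
\]
It follows that $\rho_\bl(f_*)\ge4^{-ds}$ for every $\bl\in\Nzero^{ds}$. Now use
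\eqref{eq:var-rho} and Lemma~\ref{lem:W}.

(b) The lower bound for $W(P_m)$ is Lemma~\ref{lem:W}. By Lemma~\ref{lem:gain},
\[
 W(P_m)\le b^{ds+t-m}\sum_{\abs\bl>m-t}b^{-2d\abs\bl}=O(N^{-2d-1}m^{ds-1}).
\]
For fixed $L$, the same estimate shows that the indices with
$\min_j\ell_j\le L$ contribute only $O(N^{-2d-1}m^{ds-2})=o(W(P_m))$. By
\eqref{eq:var-rho}, the quotient $\Var[\widehat I_N(f)]/W(P_m)$ is therefore an
average of the numbers $\rho_\bl(f)$ in which these indices have total weight
$o(1)$. Lemma~\ref{lem:limit} gives its limit. For $t=0$, equality in
\eqref{eq:W} and dominated convergence give
\[
 W(P_m)\sim(1-q)^{ds}\frac{m^{ds-1}}{(ds-1)!}\,q^m\sum_{i\ge1}(b^i-1)q^i ,
\]
and summing the series completes the proof.
\end{proof}

For $d=s=1$ the last limit is $\norm{f'}_2^2/12$, the familiar constant of
stratified sampling.

\subsection{The exact order}

A randomized algorithm may choose its nodes adaptively and combine the values
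nonlinearly. Its error is the supremum of the root mean square error over the
unit ball. The following lemma is the bump function argument of Bakhvalov
\cite{Bakhvalov}, applied to one coordinate at a time.

\begin{lemma}[A bound for all algorithms]\label{lem:bump}
Let a randomized algorithm have error $\epsilon$ for the norm
$\norm\cdot_{\alpha,\gamma}$. Let $n_j<\infty$ be the expected number of its nodes
with nonzero $j$th coordinate when it is applied to the zero function. Then
\[
 \epsilon^2\ge c_\alpha\gamma_j(2n_j+1)^{-2\alpha-1},\qquad c_\alpha>0.
\]
\end{lemma}

\begin{proof}
Put $k=\floor{2n_j}+1$. For some $0\le i<k$, with probability at least $1/2$, the
run on the zero function uses no node whose $j$th coordinate lies in
$(i/k,(i+1)/k)$. Fix $\psi\in C_c^\infty(0,1)$ with integral $1$, and let
$g(x)=\psi(kx_j-i)$. Then $I(g)=1/k$ and, by scaling,
$\norm g_{\alpha,\gamma}^2\le C'_\alpha\gamma_j^{-1}k^{2\alpha-1}$. Put
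$f=g/\norm g_{\alpha,\gamma}$. On the event above, the algorithm returns the same
value for $f$ and $-f$, so the two squared errors add up to at least $2I(f)^2$.
Hence $2\epsilon^2\ge I(f)^2\ge\gamma_jk^{-2\alpha-1}/C'_\alpha$.
\end{proof}

\begin{corollary}[Root mean square rate]\label{cor:rate}
Fix $b,s,d,\alpha,t$. For all $(t,m,ds)$-nets with $m\ge1$,
\[
 \sup_{\norm f_\alpha\le1}\bigl(\mathbb E\abs{\widehat I_N(f)-I(f)}^2\bigr)^{1/2}
 \asymp
 \begin{cases}
  N^{-\alpha-1/2},&d>\alpha,\\
  N^{-d-1/2}(\log N)^{(ds-1)/2},&d\le\alpha.
 \end{cases}
\]
The estimator has the best order among randomized algorithms with $N$ nodes if
and only if $d>\alpha$ or $d=\alpha=s=1$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:bump}, with unit weights and $n_1\le N$, bounds the error of every
algorithm below by a multiple of $N^{-\alpha-1/2}$. For $d>\alpha$ this is
matched by \eqref{eq:main}. For $d\le\alpha$, the space $\Hs_{s,\alpha}$ embeds
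continuously in $\Hs_{s,d}$. The upper bound then follows from
\eqref{eq:var-rho}, Lemma~\ref{lem:limit} and the estimate for $W(P_m)$, and the
lower bound from Theorem~\ref{thm:saturation}(a).
\end{proof}

\section{Dependence on the dimension}

\subsection{A single scrambled sequence}

\begin{corollary}[Equal weights in every dimension]\label{cor:niederreiter}
Let $0<\alpha<d$ and suppose that $\gamma_j(j\log j)^{d(2\alpha+1)}\to0$. Use the
first $N=b^m$ points of the $ds$-dimensional Niederreiter sequence. Then
\[
 \Var[\widehat I_N(f)]\le C_{b,\alpha,d,\gamma}\,\norm f_{\alpha,\gamma}^2\,N^{-2\alpha-1}
\]
for all $s$, $m$ and $f\in\Hs_{s,\alpha}$.
\end{corollary}

\begin{proof}
Let $e_1\le e_2\le\cdots$ be the degrees of the monic irreducible polynomials
over $\mathbb F_b$. The projection of the sequence onto a set $v$ of coordinates
is a $(t,\abs v)$-sequence with $t=\sum_{j\in v}(e_j-1)$, and
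$b^{e_j}=O(j\log(j+1))$; see \cite{Niederreiter,Wang}. So \eqref{eq:summed}
applies with $b^{t_u}\le\prod_{j\in u}(c\,j\log(j+1))^d$, where $c=c_{b,d}$. Its
right-hand side is at most
\[
 \norm f_{\alpha,\gamma}^2\,\sup_u\prod_{j\in u}
 C\gamma_j\bigl(c\,j\log(j+1)\bigr)^{d(2\alpha+1)}.
\]
Only finitely many $j\in\N$ give a factor larger than $1$, so the supremum is
bounded independently of $s$.
\end{proof}

\subsection{A necessary and sufficient condition on the weights}

We now use the cost model of Kuo, Sloan, Wasilkowski and Wo\'zniakowski
\cite{KSWW}. A function value at a point with $k$ nonzero, or active,
coordinates is charged $\cost(k)$. We assume that, for some $\Lambda\ge1$,
\[
 k\le\cost(k)\le\Lambda^{k+1}\qquad(k\in\Nzero).
\]
For $N\in\N$, let $e(N,s)$ be the infimum of the errors, for the norm
$\norm\cdot_{\alpha,\gamma}$, of the randomized algorithms whose expected cost on
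each input is at most $N$. Put $e(N):=\sup_se(N,s)$.

The algorithm below is a changing dimension algorithm in the sense of
\cite{KSWW,PW,DG}. Its small terms are included at random, as in the unbiased
estimators of Rhee and Glynn \cite{RG}, and the comparison of anchored and
ANOVA components is in the spirit of Hefter and Ritter \cite{HR}. The exact
order and the endpoint condition come from \eqref{eq:main}, which has no
logarithm and only an exponential constant.

\begin{theorem}[Exact order uniformly in the dimension]\label{thm:weights}
Let $\alpha>1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $1/(2\alpha+1)\le\lambda\le1$ and $\sum_j\gamma_j^\lambda<\infty$, then
$e(N)=O(N^{-1/(2\lambda)})$. This is achieved by unbiased linear estimators.
\item There is $c'_\alpha>0$ such that, for all weights and all $N$,
\[
 e(N)\ge c'_\alpha\Bigl(\frac1N\sum_{j=1}^N\gamma_j^{1/(2\alpha+1)}\Bigr)^{\alpha+1/2}.
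\]
\end{enumerate}
Consequently,
\[
 e(N)\asymp N^{-\alpha-1/2}
 \quad\Longleftrightarrow\quad
 \sum_{j=1}^\infty\gamma_j^{1/(2\alpha+1)}<\infty .
\]
\end{theorem}

\begin{proof}
\emph{Building blocks.}
Fix $b$ and an integer $d>\alpha$. We claim that there is $B\ge1$ with the
following property. For every $r\in\Nzero$ and every real $n>0$ there is an
unbiased linear estimator $Q_{r,n}$ on $\Hs_{r,\alpha}$ that uses at most $n$
values on average and satisfies
\begin{equation}\label{eq:building}
 \Var[Q_{r,n}(g)]\le B^rn^{-1/\lambda}\norm g_\alpha^2 .
\end{equation}
Here $\Hs_{0,\alpha}$ is the space of constants.

If $n<1$, return $g(U)/n$ with probability $n$, where $U$ is uniform, and return
$0$ otherwise. The variance is at most
$n^{-1}\norm g_2^2\le n^{-1/\lambda}\norm g_\alpha^2$. If $n\ge1$ and $r=0$, one
value is exact. If $n\ge1$ and $r\ge1$, choose $m$ with $b^m\le n<b^{m+1}$. By
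Niederreiter and Xing \cite{NX}, there is $\tau=\tau_b$ such that $(t,m,k)$-nets
with $t\le\tau k$ exist for all $k$ and $m$. For such a net with $k=dr$,
\eqref{eq:main} bounds the variance by
\[
 C^rb^{(2\alpha+1)(\tau dr+1)}n^{-2\alpha-1}\norm g_\alpha^2 .
\]
Since $2\alpha+1\ge1/\lambda$, this proves \eqref{eq:building}.

\emph{Anchored components.}
Let $(x_v;0)$ be the point that agrees with $x$ on $v$ and is zero elsewhere, and
put
\[
 g_u(x_u):=\sum_{v\subseteq u}(-1)^{\abs{u\setminus v}}f(x_v;0).
\]
Then $f=\sum_ug_u$, and one value of $g_u$ costs at most
$\Lambda(2\Lambda)^{\abs u}$. As $\alpha>1/2$, the maps
$\varphi\mapsto\varphi(0)$ and $\varphi\mapsto\varphi-\varphi(0)$ are bounded on
$\Hs_{1,\alpha}$. Let $\mu$ bound their squared norms. We obtain $g_u$ from $f$ by
applying the second map in the variables in $u$ and the first in the others.
This annihilates $f_w$ unless $w\supseteq u$, so
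\[
 \norm{g_u}_\alpha\le\sum_{w\supseteq u}\mu^{\abs w/2}\norm{f_w}_\alpha .
\]
The product $G:=\prod_{j\ge1}(1+2\mu\gamma_j)$ is finite because $\lambda\le1$.
By Cauchy--Schwarz,
\[
 \norm{g_u}_\alpha^2
 \le\sum_{w\supseteq u}(2\mu)^{\abs w}\gamma_w
    \sum_{w\supseteq u}\frac{\norm{f_w}_\alpha^2}{2^{\abs w}\gamma_w}
 \le G(2\mu)^{\abs u}\gamma_u
    \sum_{w\supseteq u}\frac{\norm{f_w}_\alpha^2}{2^{\abs w}\gamma_w}.
\]
Each $w$ has $2^{\abs w}$ subsets, and therefore
\begin{equation}\label{eq:anchored}
 \sum_u\frac{\norm{g_u}_\alpha^2}{(2\mu)^{\abs u}\gamma_u}
 \le G\norm f_{\alpha,\gamma}^2 .
\end{equation}

\emph{Allocation of the budget.}
Define, independently of $s$,
\[
 Z:=\Lambda\prod_{j\ge1}\bigl(1+2\Lambda(2\mu B\gamma_j)^\lambda\bigr)<\infty,\qquad
 N_u:=\frac NZ\bigl((2\mu B)^{\abs u}\gamma_u\bigr)^\lambda .
\]
Let $Q(f):=\sum_{u\subseteq\{1,\ldots,s\}}Q_{\abs u,N_u}(g_u)$, with independent
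terms. This estimator is linear and unbiased. Its expected cost is at most
$\sum_uN_u\Lambda(2\Lambda)^{\abs u}\le N$. By \eqref{eq:building} and
\eqref{eq:anchored},
\[
 \Var[Q(f)]\le\Bigl(\frac ZN\Bigr)^{1/\lambda}
 \sum_u\frac{\norm{g_u}_\alpha^2}{(2\mu)^{\abs u}\gamma_u}
 \le G\Bigl(\frac ZN\Bigr)^{1/\lambda}\norm f_{\alpha,\gamma}^2 .
\]
This proves (a).

\emph{Lower bound.}
Take $s=N$ and any algorithm with expected cost at most $N$ and error
$\epsilon$. Since $\cost(k)\ge k$, the numbers in Lemma~\ref{lem:bump} satisfy
$\sum_jn_j\le N$. That lemma gives
\[
 3N\ge\sum_{j=1}^N(2n_j+1)
 \ge\Bigl(\frac{c_\alpha}{\epsilon^2}\Bigr)^{1/(2\alpha+1)}
    \sum_{j=1}^N\gamma_j^{1/(2\alpha+1)},
\]
which is (b). The equivalence follows from (b) and from (a) with
$\lambda=1/(2\alpha+1)$.
\end{proof}

\begin{remark}
The cost of $Q$ does not depend on $f$ and is at most $2N$ with probability at
least $1/2$. Conditioning on this event at most doubles the mean square error.
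The same orders therefore hold under a deterministic cost limit, although the
estimator may then be biased.

For $\gamma_j=j^{-p}$ with $p>1$, Theorem~\ref{thm:weights} shows that the
polynomial rate of $e(N)$ is $\min(\alpha+1/2,\,p/2)$. The rate obtained in
\cite{DG} for infinitely many variables is $\min(\alpha+1/2,\,(p-1)/2)$. It is
optimal within a restricted class of algorithms, which excludes the random
choice of active sets made here.
\end{remark}

\begin{remark}
Part (a) uses only the upper bound on $\cost(k)$, so it also holds when every
function value has cost one. We do not claim that the weight condition is
necessary in that model. There, for periodic spaces, the order
$N^{-\alpha-1/2+\varepsilon}$ is reached in \cite{KKNU} under the weaker
condition $\sum_j\gamma_j^{1/(2\alpha)}<\infty$, in our normalization. Nor do we
claim that the condition in Corollary~\ref{cor:niederreiter} is the weakest
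possible for equal-weight rules.
\end{remark}

\end{document}
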